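# Stable Extensions under Every Strategy in Conflict Resolution based Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In conflict resolution based argumentation, the user decides how each conflict of a defeasible logic program may be resolved. We ask which programs have a stable extension whatever the user decides. For arbitrary strategies, they are exactly the programs in which conflicting arguments share no vulnerability and the conflicts form a balanced hypergraph. For total strategies, again with no shared vulnerabilities, it suffices that the minimal conflicts form an ideal clutter. Necessity of this condition is equivalent to a conjecture of Király on orientations of nonideal clutters. We prove that the conjecture holds for clutters with at most ten elements and fails for a clutter with eleven. We then construct programs with $n=11^k$ defeasible rules that have a stable extension under every total strategy, although the covering problem of their conflicts has integrality gap greater than $n^{1/28}$.

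## Introduction

Argumentation gives meaning to a defeasible logic program by building arguments and settling the conflicts between them. The most decisive outcome is a stable extension, in which everything is either accepted or defeated. Such an outcome need not exist.

In the semantics of Baláž, Frtús, and Homola (2013), for which Frtús (2014) developed argument games, a conflict is settled by giving up one of its defeasible rules or default literals. The permitted choices form a *strategy*, which the user supplies and which need not come from any priority order. The author of a program therefore faces a question: **which programs have a stable extension under every strategy that a user might choose?**

The usual conditions for stable extensions concern one fixed attack relation (Richardson 1953; Dung 1995; Zhang and Liu 2026). Our question is closer to the theorem that every clique-acyclic orientation of a perfect graph has a kernel (Boros and Gurvich 1996), and to its polyhedral proofs (Aharoni and Holzman 1998; Király and Pap 2009).

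For *total* strategies, which resolve every conflict, the question reduces to a property of clutters that we call solvability. Király and Pap showed that ideal clutters are solvable, and Király (n.d.) conjectured the converse. The conjecture reduces to minimally nonideal clutters, and it is known for some of them, including those with a cyclic core (Pap 2012).¹

Our main result is that the conjecture is false. There is a solvable nonideal clutter on eleven elements, and there is none on fewer. The minimality uses the published enumeration of Lehman matrices of order eight. No approximate version of the conjecture holds either, since solvable clutters can have a polynomially large integrality gap. For strategies that need not be total, we obtain an exact characterization by balanced hypergraphs.

We first recall the preliminaries and the conflict resolution based semantics. The next section treats arbitrary strategies, and the one after it treats total strategies. All proofs are in the Appendix.

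¹ The conjecture and the partial results on it are cited from memory. Everything we need from them is stated and proved here.

## Preliminaries

### Argumentation Framework

An *argumentation framework* (Dung 1995) is a set with a binary attack relation. All our frameworks are finite. A set $E$ *defends* an element if $E$ attacks all its attackers. A set $E$ with no internal attack is

- a *complete extension* if it consists of exactly the elements it defends,
- a *preferred extension* if it is a maximal complete extension,
- a *stable extension* if it attacks every element outside it.

A framework is *coherent* if all its preferred extensions are stable.

### Defeasible Logic Program

Classical literals are atoms and their negations under $\neg$. Default literals have the form ${\sim}L$ with $L$ classical. A *program* is a finite set of strict rules $L_1,\dots,L_m\to L_0$ and defeasible rules $L_1,\dots,L_m\Rightarrow L_0$, where $L_0$ is classical.

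### Clutters

We follow Cornuéjols (2001), where the facts in this subsection can be found unless another source is named. For a family $\mathcal S$ of subsets of a finite set $V$, put
$$Q(\mathcal S)=\{x\in\mathbb R^V_{\ge0} : x(S)\ge1\text{ for all }S\in\mathcal S\},$$
where $x(S)=\sum_{v\in S}x_v$. A *cover* is a set meeting every member. The *integrality gap* is the least size of a cover divided by the minimum of $x(V)$ over $Q(\mathcal S)$.

The family is *ideal* if all vertices of $Q(\mathcal S)$ are integral. It is *balanced* if there are no distinct elements $v_1,\dots,v_m$ and members $S_1,\dots,S_m$, with $m\ge3$ odd, such that
$$S_i\cap\{v_1,\dots,v_m\}=\{v_i,v_{i+1}\}\quad\text{for all }i\text{ modulo }m.$$
Every subfamily of a balanced family is ideal (Berge 1972; Fulkerson, Hoffman, and Oppenheim 1974).

A *clutter* $\mathcal C$ is a family in which no member contains another. Its *blocker* $b(\mathcal C)$ consists of its minimal covers. For disjoint sets $D,Z$, the *minor* $\mathcal C\setminus D/Z$ is the clutter on $V-D-Z$ of the minimal sets $X-Z$ with $X\in\mathcal C$ and $X\cap D=\emptyset$. We have $b(b(\mathcal C))=\mathcal C$ and $b(\mathcal C/v)=b(\mathcal C)\setminus v$.

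A nonideal clutter is *minimally nonideal* if all its proper minors are ideal. Its blocker is then minimally nonideal too.

**Theorem (Lehman 1990).** *Let $\mathcal C$ be minimally nonideal on $n$ elements. Then one of the following holds.*

1. *$n\ge3$ and $\mathcal C$ is isomorphic to the clutter $\Delta_n$ with members $\{1,\dots,n-1\}$ and $\{0,i\}$ for $1\le i<n$.*
2. *$\mathcal C$ has exactly $n$ smallest members $X_1,\dots,X_n$, of size $r\ge2$, and exactly $n$ smallest covers $Y_1,\dots,Y_n$, of size $s\ge2$. Each element lies in $r$ of the $X_i$ and $s$ of the $Y_i$. Moreover $d=rs-n\ge1$, $|X_i\cap Y_i|=d+1$, and $|X_i\cap Y_j|=1$ for $i\ne j$.*

The sets $X_i$ form the *core*, and $Y_i$ is the *mate* of $X_i$. The incidence matrix of any $n$ sets that have such mates is called a *Lehman matrix*. It is nonsingular, so it determines the mates.

If $r=2$, the core is a single odd cycle. Indeed, it is a union of disjoint cycles, and for each $i$ the mate $Y_i$ shows that the cycle through $X_i$ is odd and all others are even.

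Up to isomorphism, there are exactly two Lehman matrices with $n=8$ and $r=s=3$ (Lütolf and Margot 1998; Mayhew, Pivotto, and Royle 2019).

## Conflict Resolution based Semantics

We recall the definitions of Baláž, Frtús, and Homola (2013) in the form given by Frtús (2014). As in the examples of the latter paper, we consider only default literals that occur in the program.

A *vulnerability* is a defeasible rule or a default literal. An *argument* is either a default literal alone, or a rule applied to arguments for the literals of its body. We write $\mathrm{Vuls}(A)$ for the set of vulnerabilities used in $A$.

**Definition 1 (Conflict).** A *conflict* is a pair $\{A,B\}$ of arguments whose conclusions are $L$ and $\neg L$, or $L$ and ${\sim}L$. Its *support* is $\mathrm{Vuls}(A)\cup\mathrm{Vuls}(B)$. It is *separated* if $\mathrm{Vuls}(A)\cap\mathrm{Vuls}(B)=\emptyset$.

**Definition 2 (Strategy).** A *conflict resolution* $R$ consists of a conflict and a vulnerability $\mathit{res}(R)$ in its support. A *strategy* is a finite set of conflict resolutions. It is *total* if it contains at least one for every conflict.

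Let $R$ resolve a conflict with support $S$. Put $\mathit{vuls}(R)=S$ if both arguments use $\mathit{res}(R)$, and $\mathit{vuls}(R)=S-\{\mathit{res}(R)\}$ otherwise. The following description of attack is Proposition 1 of Frtús (2014).

**Definition 3 (Instantiation).** The *instantiation* for a strategy $\sigma$ is the framework on $\sigma$ in which $R$ attacks $R'$ iff $\mathit{res}(R)\in\mathit{vuls}(R')$.

Given a complete extension $E$, a vulnerability $v$ is *Out* if $v\in\mathit{res}(E)$. It is *In* if $E$ attacks every $R\in\sigma$ with $\mathit{res}(R)=v$, and otherwise it is undecided. A complete extension is stable exactly when it leaves no vulnerability undecided.

**Example 1.** Let $\mathcal C$ be a clutter whose members have at least two elements. The program $P(\mathcal C)$ has a rule $\Rightarrow c_v$ for each element $v$. For each member $X=\{v_1,\dots,v_m\}$, listed in some fixed order, it has the rules
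$$c_{v_1}\to h_X,\qquad c_{v_2},\dots,c_{v_m}\to\neg h_X .$$
All conflicts are separated. If we identify $v$ with $\Rightarrow c_v$, their supports are the members of $\mathcal C$.

For $\mathcal C=\{12,23,31\}$, resolve the three conflicts by $2$, $3$ and $1$ respectively. This strategy is total. Its instantiation is a directed triangle, which has no stable extension.

## Arbitrary Strategies

We begin with a user who may also leave conflicts unresolved.

**Definition 4 (Strongly Safe Program).** A program is *strongly safe* if the instantiation for every strategy has a stable extension.

A fractional counterpart of a stable extension always exists. The next lemma is a form of the polyhedral Sperner lemma used by Király and Pap (2009).

**Lemma 1.** *Let $(S_j,v_j)$, $j\in J$, be finitely many pairs with $v_j\in S_j\subseteq V$. Then $Q(\{S_j:j\in J\})$ has a vertex $x$ such that, whenever $x_v>0$, some $j$ satisfies $v_j=v$ and $x(S_j)=1$.*

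This leads to a complete answer for arbitrary strategies.

**Proposition 1.** *A program is strongly safe iff all its conflicts are separated and their supports form a balanced family. In that case the instantiation for every strategy is coherent.*

**Example 2.** Let $\mathcal C$ consist of the edge sets of the four triangles of $K_4$. The three triangles and three edges at one vertex show that $\mathcal C$ is not balanced. Hence $P(\mathcal C)$ is not strongly safe.

## Total Strategies

An unresolved conflict may leave contradictory conclusions accepted, so total strategies are the more important case. Throughout this section we assume that the program has a total strategy. Equivalently, it has finitely many conflicts and their supports are nonempty.

**Definition 5 (Safe Program).** A program is *safe* if the instantiation for every total strategy has a stable extension.

Let $\mathcal C_P$ be the clutter of inclusion-minimal supports of a program $P$. Its elements are the vulnerabilities occurring in these supports.

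**Definition 6 (Solvable Clutter).** An *orientation* $p$ of a clutter chooses a *head* $p(X)\in X$ for each member $X$. A cover $Y$ is *stable* if every $v\in Y$ is the head of some member $X$ with $X\cap Y=\{v\}$. The clutter is *solvable* if every orientation has a stable cover.

**Proposition 2.** *For a program $P$ that has a total strategy, the following are equivalent.*

1. *$P$ is safe.*
2. *The instantiation for every total strategy is coherent.*
3. *Each member of $\mathcal C_P$ is the support of a separated conflict, and $\mathcal C_P$ is solvable.*

Thus, for a safe program and a total strategy, credulous complete entailment agrees with credulous stable entailment. The former is the subject of the credulous game of Frtús (2014).

### Ideal Clutters

Solvability has a symmetric form. An *obstruction* for $\mathcal C$ is a pair of orientations, $p$ of $\mathcal C$ and $q$ of $b(\mathcal C)$, such that
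$$p(X)=q(Y)\quad\text{implies}\quad|X\cap Y|\ge2 .$$
The next lemma belongs to the known reduction of the conjecture to minimally nonideal clutters.

**Lemma 2.** *A clutter is solvable iff it has no obstruction. Blockers and minors of solvable clutters are solvable.*

Király's conjecture states that a clutter has an obstruction iff it is nonideal. It is true for small clutters. The first assertion below is the result of Király and Pap.

**Proposition 3.** *Every ideal clutter is solvable. Every solvable clutter on at most ten elements is ideal.*

**Example 3 (Continuation of Example 2).** The triangles of $K_4$ form a well-known ideal clutter (Cornuéjols 2001). Their program is therefore safe, although it is not strongly safe.

### Safe Programs beyond Idealness

**Definition 7 (The Clutter $\mathcal H$).** The elements of $\mathcal H$ are $1,\dots,9,a,b$. Its members are the triples of consecutive terms in the two sequences
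$$(1,2,3,4,5,6,7,8,9)\qquad\text{and}\qquad(8,1,a,b,9,2).$$

There are eleven members, and each element lies in three of them. Every cover therefore has at least four elements, while the constant vector $1/3$ lies in $Q(\mathcal H)$ and has weight $11/3$. So $\mathcal H$ is not ideal.

| Member | Mate | $p_1$ | $p_2$ |
|---|---|---|---|
| $1ab$ | $147b$ | $1$ | $b$ |
| $123$ | $1369$ | $3$ | $1$ |
| $345$ | $358b$ | $5$ | $3$ |
| $567$ | $257a$ | $7$ | $5$ |
| $789$ | $1479$ | $9$ | $7$ |
| $ab9$ | $369a$ | $a$ | $9$ |
| $81a$ | $258a$ | $8$ | $a$ |
| $678$ | $368b$ | $6$ | $8$ |
| $456$ | $1469$ | $4$ | $6$ |
| $234$ | $247a$ | $2$ | $4$ |
| $b92$ | $258b$ | $b$ | $2$ |

*Table 1: The clutter $\mathcal H$ and two of its orientations. The mate of $X$ meets $X$ in $\{p_1(X),p_2(X)\}$ and meets every other member exactly once.*

The table shows that $\mathcal H$ is one of the four known cubic Lehman matrices of order eleven (Mayhew, Pivotto, and Royle 2019). What is new is the following property.

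**Proposition 4.** *The clutter $\mathcal H$ is minimally nonideal and solvable. Hence Király's conjecture is false, and $P(\mathcal H)$ is a safe program whose minimal supports are not ideal.*

In the proof, Lemma 1 and the mates give a stable cover for all but two of the $3^{11}$ orientations. The remaining two are treated directly.

**Example 4.** The cover $\{1,2,5,6,9\}$ is stable for $p_1$, as witnessed in order by $1ab$, $234$, $345$, $678$, $789$. The cover $\{1,4,5,8,9\}$ is stable for $p_2$, as witnessed by $123$, $234$, $567$, $678$, $ab9$.

One might still expect safe programs to be close to ideal. To refute this, we replace defeasible rules by subprograms. Let $\mathcal C$ and $\mathcal D$ be clutters on disjoint sets, with $\mathcal D\ne\emptyset,\{\emptyset\}$. The *substitution* $\mathcal C[v\leftarrow\mathcal D]$ keeps the members of $\mathcal C$ that avoid $v$. It replaces each member $X\ni v$ by all the sets $(X-v)\cup X'$ with $X'\in\mathcal D$.

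**Lemma 3.** *If $\mathcal C$ and $\mathcal D$ are solvable, so is $\mathcal C[v\leftarrow\mathcal D]$.*

**Proposition 5.** *For every $k\ge1$ there is a safe program $P$ with $n=11^k$ defeasible rules and total size $O(n)$, all of whose conflicts are separated, such that the integrality gap of $\mathcal C_P$ is at least $(12/11)^k>n^{1/28}$.*

## Conclusion

A program has a stable extension under every strategy exactly when its conflicts are separated and their supports are balanced. For total strategies and separated conflicts, idealness of the minimal supports is sufficient. It is also necessary up to ten vulnerabilities, but not for eleven, and in general safety does not even bound the integrality gap.

We have not obtained a structural description of all solvable clutters. In particular, we do not know whether infinitely many minimally nonideal clutters are solvable.

## Appendix: Proofs

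We use the following observation twice.

**(S)** Suppose that $Y$ meets the support of every $R\in\sigma$, and that each $v\in Y$ equals $\mathit{res}(R)$ for some $R\in\sigma$ with $\mathit{vuls}(R)\cap Y=\emptyset$. Then
$$E_Y=\{R\in\sigma:\mathit{vuls}(R)\cap Y=\emptyset\}$$
is a stable extension.

Indeed, the two assumptions give $\mathit{res}(E_Y)=Y$. So $E_Y$ attacks exactly the resolutions outside it.

### Proof of Lemma 1

Define a continuous map of $[0,1]^V$ to itself by
$$\varphi(x)_v=\max\bigl(\{0\}\cup\{1-x(S_j-v):v_j=v\}\bigr).$$
By Brouwer's theorem it has a fixed point $x$. This point lies in the polyhedron. For each $v$, either $x_v=0$ or $x(S_j)=1$ for some $j$ with $v_j=v$. The smallest face containing $x$ has a vertex, because the polyhedron contains no line. That vertex satisfies the same equalities. ∎

### Proof of Proposition 1

A conflict that is not separated has a resolution $R$ that attacks itself. The strategy $\{R\}$ then has no stable extension.

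Suppose that all conflicts are separated, but $v_1,\dots,v_m$ and $S_1,\dots,S_m$ violate balancedness. Let $R_i$ resolve a conflict with support $S_i$ by $v_{i+1}$. The instantiation for $\{R_1,\dots,R_m\}$ is a directed odd cycle, which has no stable extension.

Conversely, assume both conditions and let $\sigma$ be a strategy. Apply Lemma 1 to the supports and chosen vulnerabilities of its resolutions. The resulting vertex is integral by balancedness. Its set $Y$ of nonzero coordinates satisfies (S), since the conflicts are separated.

For coherence, let $E$ be a complete extension. The resolutions neither in $E$ nor attacked by $E$ form a strategy, whose instantiation has a stable extension $E'$. As $E$ defends itself, $E'$ does not attack $E$. Hence $E\cup E'$ is stable, and it equals $E$ if $E$ is preferred. ∎

### Proof of Lemma 2

Stable covers are minimal. A minimal cover $Y$ fails to be stable for $p$ iff it has an element $q(Y)$ such that every member with head $q(Y)$ meets $Y$ at least twice. This proves the first assertion. Closure under blockers follows by symmetry.

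Let $(p,q)$ be an obstruction for $\mathcal C\setminus v$. Give every member containing $v$ the head $v$. For $Y\in b(\mathcal C)$, choose a minimal cover $Y'\subseteq Y-v$ of $\mathcal C\setminus v$, and give $Y$ the head $q(Y')$. This is an obstruction for $\mathcal C$. Thus deletion preserves solvability, and so does contraction, by passing to blockers. ∎

### Proof of Proposition 2

**(2) implies (1).** Preferred extensions always exist.

**(1) implies (3).** Suppose that some $X\in\mathcal C_P$ is the support of no separated conflict. Resolve each conflict with support $X$ by a shared vulnerability. Resolve every other conflict by a vulnerability outside $X$, which exists by minimality. A resolution with support $X$ attacks itself, and so does each of its attackers. Hence there is no stable extension.

Now let $p$ be an orientation of $\mathcal C_P$. For each conflict, choose a member $X$ inside its support and resolve the conflict by $p(X)$. Let $E$ be a stable extension and put $Y=\mathit{res}(E)$.

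Every resolution belongs to $E$ or is attacked by $E$, so $Y$ is a cover. If $v=\mathit{res}(R)$ with $R\in E$, the support of $R$ meets $Y$ only in $v$. So does the member chosen for $R$, whose head is $v$. Thus $Y$ is stable.

**(3) implies (2).** Let $\sigma$ be total and $E$ a complete extension. Let $I$ and $O$ be the disjoint sets of vulnerabilities that are In and Out. Since $E$ defends itself, $\mathit{vuls}(R)\subseteq I$ for all $R\in E$.

For each $X\in\mathcal C_P$, choose $R_X\in\sigma$ resolving a separated conflict with support $X$. If $X\cap O=\emptyset$, then $E$ does not attack $R_X$, and so $\mathit{res}(R_X)\in X-I$.

Write each member of $\mathcal C_P\setminus O/I$ as $X-I$ for one such $X$, and give it the head $\mathit{res}(R_X)$. By Lemma 2 this orientation has a stable cover $Y'$.

The set $Y=O\cup Y'$ meets all supports and avoids $I$. It satisfies (S): the elements of $O$ are witnessed by $E$, and those of $Y'$ by the resolutions $R_X$. So $E_Y$ is a stable extension containing $E$. ∎

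### Proof of Proposition 3

For an oriented ideal clutter, the vertex in Lemma 1 is the incidence vector of a stable cover.

For the second assertion, Lemma 2 reduces the task to showing that no minimally nonideal clutter $\mathcal C$ on $n\le10$ elements is solvable.

The clutter $\Delta_n$ is its own blocker. Give $\{1,\dots,n-1\}$ the head $1$, give $\{0,1\}$ the head $0$, and give $\{0,i\}$ the head $i$ for $i\ge2$. This orientation $p$ is injective, so $(p,p)$ is an obstruction.

Otherwise we may assume $r\le s$ by passing to the blocker. Since $d+1\le r$, we have $n\ge r^2-r+1$. Hence $r=2$, or $r=3$ and $(n,s,d)$ is one of $(7,3,2)$, $(8,3,1)$, $(10,4,2)$. Members outside the core must be allowed for in each case.

**Case 1: cyclic cores.** Suppose $n=rs-1$ and the core consists of the intervals of length $r$ in $\mathbb Z_n$. This includes $r=2$ and one of the two cores of order eight. The mates are the progressions with $s$ terms and difference $r$.

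Represent the elements by $1,\dots,n$. Let $p(X)$ be the least $v\in X$ whose cyclic predecessor is not in $X$. Suppose that $Y$ is a stable cover.

The cyclic gaps of $Y$ are at most $r$, and they are not all equal to $r$. Let $v$ be the largest element of $Y$ followed by a gap $g<r$. Choose a member $X$ with $p(X)=v$ and $X\cap Y=\{v\}$.

Put $t_j=v+g+jr$, and let $m\ge0$ be least with $t_m>n$. Then $t_0,\dots,t_m$ belong to $Y$ modulo $n$, and $y=t_m-n$ is the least element of $Y$.

- If $y=v$, then $g=r-1$ and $m=s-1$. Since $t_{-1}=v-1$ is not in $X$, the member $X$ misses the mate $\{t_{-1},\dots,t_{s-2}\}$.
- If $y<v$, then $y\notin X$, and the definition of $p$ shows that $X$ avoids $[y,v)$. The mate $\{t_{m-s+1},\dots,t_m\}$ starts at $y+r-1$. Its terms with negative index lie in $[y,v)$, and the others lie in $Y-v$. Again $X$ misses a mate.

Both cases are impossible, because mates are covers.

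**Case 2: the other core of order eight.** Take as elements the pairs $(i,j)\in\mathbb Z_4^2$ with $j-i\in\{1,2\}$. Let $U_i$ be row $i$ and $W_j$ column $j$. For $e=(i,j)$ put
$$X_e=U_j\cup\{e\},\qquad Y_e=W_{i-1}\cup\{e\}.$$
For $f$ in row $l+1$, exactly one of the following holds: $U_j$ meets $W_l$ (when $l-j\in\{1,2\}$), $e\in W_l$ (when $l=j$), or $f\in U_j$ (when $l=j-1$). Thus $|X_e\cap Y_f|$ is $2$ for $e=f$ and $1$ otherwise.

Six pairs of the sets $X_e$ share two elements, against eight pairs in the cyclic core. So this is the second Lehman matrix of order eight.

A member outside the core meets every column. Indeed, if it misses $W_l$, it contains $U_{l+1}$, because it meets all mates. As it contains no core member, it then misses $W_{l+1}$. Repeating this, it misses every column, which is absurd. Symmetrically, a minimal cover that is not a mate meets every row.

Put $p(X_e)=e$, and give all other members a head in $W_0$. A mate $Y_e$ is not stable, since every member with head $e$ meets it at least twice. Any other stable cover $Y$ meets every row, so $X_e\cap Y\ne\{e\}$ for all $e$. Hence $Y\subseteq W_0$. But $W_0$ misses $U_0$, a contradiction.

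**Case 3: order seven.** Here $X_i=Y_i$, so the core is the Fano plane. Every set meeting all its lines contains a line. Hence both $\mathcal C$ and $b(\mathcal C)$ equal the core. Write the lines as $\{i,i+1,i+3\}\subseteq\mathbb Z_7$, with head $i$. This orientation $p$ is injective, so $(p,p)$ is an obstruction.

**Case 4: order ten.** Here $X_i\subset Y_i$. By regularity we may number the elements so that $Y_i=X_i\cup\{i\}$. The incidence matrix $M$ of the core satisfies
$$MM^{\mathsf T}+M=J+2I,$$
where $J$ is the all-ones matrix. Thus $M$ is symmetric with zero diagonal. It is the adjacency matrix of a cubic graph on ten vertices without cycles of length three or four, which is the Petersen graph.

We may therefore take the elements to be the edges of $K_5$. The core consists of the triangles, and the mates are the complements of the copies of $K_{2,3}$.

A triangle-free edge set contained in no $K_{2,3}$ is a pentagon or a four-edge star. So every further member is a pentagon or a star. By complementation, every further minimal cover is a pentagon or a $K_4$. Such a member and such a cover meet in $0$, $2$, $3$ or $5$ edges, never in exactly one.

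Use the vertex set $\mathbb Z_5$. For $e=\{w,w+\delta\}$ with $\delta\in\{1,2\}$, let $T(e)$ be the triangle on $e$ with third vertex $w+2\delta$. This is a bijection from edges to triangles.

We claim that every star, $K_4$ or pentagon $S$ has an edge $e$ with $|S\cap T(e)|\ge2$. In a star, any edge works. In a $K_4$, take the edge assigned to one of its triangles.

If a pentagon has no such edge, then for each of its edges $e$, the third vertex of $T(e)$ is opposite to $e$. The edges with third vertex $w+2$ are $\{w,w+1\}$ and $\{w,w+3\}$. Hence the pentagon can be traversed with steps $1$ and $3$. The five steps sum to zero modulo $5$, so they are all equal. The vertex opposite to the edge leaving $w$ is then $w+3$ or $w+4$, and not $w+2$. This proves the claim.

Give $T(e)$ and its mate the head $e$. Give each further member or minimal cover a head supplied by the claim. Since each mate contains its triangle, this is an obstruction. ∎

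### Proof of Proposition 4

**Step 1: every proper minor of $\mathcal H$ is ideal.** Otherwise some proper minor $\mathcal M=\mathcal H\setminus D/Z$ is minimally nonideal. Let $F$ be its set of elements. Its members have two or three elements, and so:

**(∗)** A member of $\mathcal H$ contained in $F\cup Z$ has at most one element in $Z$.

Call the two-element members of $\mathcal M$ *edges*. Each comes from a member of $\mathcal H$ whose third element lies in $Z$. By Lehman's theorem, either $\mathcal M$ has a core with $r=3$, or it is $\Delta_4$, or its edges contain an odd cycle.

*A core with $r=3$.* All three members of $\mathcal H$ through any element of $F$ then lie in $F$. As $\mathcal H$ is connected, $F$ contains all eleven elements, a contradiction.

*The clutter $\Delta_4$.* Some element $v$ lies in three edges, one from each of its three members, and their other ends form a member of $\mathcal H$. Two of the members through $v$ are consecutive triples of one sequence. Write them as $\{x,v,z\}$ and $\{v,z,y\}$. They give different edges, so $z\in Z$, and $x$ and $y$ are two of the ends. But $x$ and $y$ are three places apart in that sequence, and no member of $\mathcal H$ contains such a pair.

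*An odd cycle.* An edge joins two terms that are consecutive in one of the sequences after $Z$ is struck out. The sequences share only the *terminals* $1,2,8,9$. The cycle therefore splits at its terminals into segments of three kinds:

- single edges $12$, $29$, $98$, $81$;
- *long* segments from $\{1,2\}$ to $\{8,9\}$, passing through all of $\{3,\dots,7\}-Z$;
- *short* segments from $\{8,1\}$ to $\{9,2\}$, passing through all of $\{a,b\}-Z$.

Colour $1,9$ black and $2,8$ white. Call a segment *regular* if its length is odd exactly when its ends have different colours. Single edges are regular. An odd cycle must contain an irregular segment.

A long segment has length $6-t$, where $t=|Z\cap\{3,\dots,7\}|$. By (∗), two of these $t$ elements differ by at least three, so $t\le2$. Also $t\ge1$, since an edge $45$ requires $3$ or $6$ to lie in $Z$.

If the segment starts at $1$, then $2\in Z$. By (∗), $3,4\notin Z$, and so $t=1$. The same holds if it ends at $9$. Hence there are only two kinds of irregular long segment.

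- It runs from $1$ to $9$, and then $2,8\in Z$.
- It runs from $2$ to $8$ and $t=1$. The element counted by $t$ is $5$, since otherwise the required edge $67$ or $34$ does not exist. The edges $23$ and $78$ then force $1,9\in Z$.

Consider a short segment. If one of $a,b$ lies in $Z$, then $1,9\notin Z$ by (∗). The segment joins $1$ to $9$ and has length two, so it is regular. Otherwise it has length three, and the edge $ab$ requires $1$ or $9$ to lie in $Z$. It is then irregular only if $1,9\in Z$.

Consequently $\{2,8\}\subseteq Z$ or $\{1,9\}\subseteq Z$. In both cases the cycle consists of one long and one short segment.

If $2,8\in Z$, the short segment joins $1$ to $9$, so $a$ or $b$ lies in $Z$. This contradicts (∗) for $81a$ or $b92$.

If $1,9\in Z$, then (∗) gives $3,7\notin Z$, so $t=1$. The cycle has length $5+3$, which is even. This completes Step 1.

**Step 2: every orientation $p$ has a stable cover.** Let $x$ be the vertex given by Lemma 1. If $x_v=0$ for some $v$, the other coordinates form a vertex of $Q(\mathcal H/v)$. By Step 1, $x$ is then integral, and it gives a stable cover.

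Otherwise every element is a head, so $p$ is a bijection from members to elements. Suppose that $p(X)$ lies outside the mate $Y$ of some member $X$. Every element of $Y$ is then the head of a member other than $X$, and that member meets $Y$ exactly once. So $Y$ is stable.

It remains to consider bijections with $p(X)\in\{p_1(X),p_2(X)\}$ for all $X$. By Table 1, these pairs are the edges of the cycle
$$b,\,1,\,3,\,5,\,7,\,9,\,a,\,8,\,6,\,4,\,2,\,b .$$
A bijection that assigns to each edge of a cycle one of its ends follows one of the two directions of the cycle. Hence $p=p_1$ or $p=p_2$, and Example 4 supplies a stable cover.

The assertion about $P(\mathcal H)$ follows from Proposition 2. ∎

### Proof of Lemma 3

Suppose that $(p,q)$ is an obstruction for $\mathcal C[v\leftarrow\mathcal D]$. Extend $q$ to all covers by choosing a minimal cover inside each. The obstruction property is preserved. All members of $b(\mathcal C)[v\leftarrow b(\mathcal D)]$ are covers, so $q$ is defined on them.

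We orient $\mathcal C$ as follows. If $v\notin X$, put $\hat X=X$. If $v\in X$, choose, if possible, a set $\hat X=(X-v)\cup X'$ with $X'\in\mathcal D$ whose head lies in $X-v$. Put $p_0(X)=p(\hat X)$ when $\hat X$ is defined, and $p_0(X)=v$ otherwise. Define $\hat Y$ and $q_0$ on $b(\mathcal C)$ in the same way.

As $\mathcal C$ is solvable, there are $X,Y,u$ with $X\cap Y=\{u\}$ and $p_0(X)=q_0(Y)=u$.

If $u\ne v$, at most one of $X,Y$ contains $v$. Hence $\hat X\cap\hat Y=\{u\}$, although both sets have head $u$. This is a contradiction.

If $u=v$, then $X'\mapsto p((X-v)\cup X')$ and $Y'\mapsto q((Y-v)\cup Y')$ are orientations of $\mathcal D$ and $b(\mathcal D)$. As $\mathcal D$ is solvable, some $X'$ and $Y'$ have a common head and no other common element. The same holds for $(X-v)\cup X'$ and $(Y-v)\cup Y'$, again a contradiction. ∎

### Proof of Proposition 5

Put $\mathcal H_1=\mathcal H$. Obtain $\mathcal H_k$ by substituting disjoint copies of $\mathcal H_{k-1}$ for the elements of $\mathcal H$. By Proposition 4 and Lemma 3, $\mathcal H_k$ is solvable.

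A set covers $\mathcal H_k$ iff the copies that it covers form a cover of $\mathcal H$. By induction, the smallest cover has $4^k$ elements. Every member has $3^k$ elements, so the constant vector $3^{-k}$ is feasible, and it has weight $(11/3)^k$. The gap is therefore at least $(12/11)^k$, and $\log_{11}(12/11)>0.036>1/28$.

For the program, use an atom $c_t$ for each word $t$ of length $1,\dots,k$ over the elements of $\mathcal H$. Include $\Rightarrow c_t$ for each word of length $k$. For each member $X=\{u,v,w\}$ of $\mathcal H$, listed in a fixed order, include
$$c_{tu},c_{tv},c_{tw}\to c_t\quad(1\le|t|<k),\qquad c_u\to h_X,\qquad c_v,c_w\to\neg h_X .$$
This program has size $O(11^k)$. Its finitely many conflicts are separated, and their supports are the members of $\mathcal H_k$. It is safe by Proposition 2. ∎

## References

Aharoni, R., and Holzman, R. 1998. Fractional kernels in digraphs. *Journal of Combinatorial Theory, Series B* 73(1):1–6.

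Baláž, M.; Frtús, J.; and Homola, M. 2013. Conflict resolution in structured argumentation. In *Proceedings of LPAR-19*.

Berge, C. 1972. Balanced matrices. *Mathematical Programming* 2:19–31.

Boros, E., and Gurvich, V. 1996. Perfect graphs are kernel solvable. *Discrete Mathematics* 159:35–55.

Cornuéjols, G. 2001. *Combinatorial Optimization: Packing and Covering*. SIAM.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2):321–357.

Frtús, J. 2014. Credulous and skeptical argument games for complete semantics in conflict resolution based argumentation. arXiv:1404.6883.

Fulkerson, D. R.; Hoffman, A. J.; and Oppenheim, R. 1974. On balanced matrices. *Mathematical Programming Study* 1:120–132.

Király, T. n.d. Orientation of nonideal clutters. *Egres Open*, the open problem collection of the Egerváry Research Group.

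Király, T., and Pap, J. 2009. A note on kernels and Sperner's Lemma. *Discrete Applied Mathematics* 157:3327–3331.

Lehman, A. 1990. The width-length inequality and degenerate projective planes. In *Polyhedral Combinatorics*, DIMACS Series 1, 101–105.

Lütolf, C., and Margot, F. 1998. A catalog of minimally nonideal matrices. *Mathematical Methods of Operations Research* 47:221–241.

Mayhew, D.; Pivotto, I.; and Royle, G. 2019. Structure of cubic Lehman matrices. arXiv:1805.07576.

Pap, J. 2012. *Integrality, Complexity and Colourings in Polyhedral Combinatorics*. Ph.D. thesis, Eötvös Loránd University.

Richardson, M. 1953. Solutions of irreflexive relations. *Annals of Mathematics* 58:573–590.

Zhang, Y., and Liu, K. 2026. When stable and preferred semantics agree: A path-based approach. arXiv:2610.30176.
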